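# EXACT ROSENTHAL ESTIMATES FOR DECOUPLED U-STATISTICS AND FOR LOW MOMENTS OF ORDINARY ONES

Claude

*Autonomous unpublished manuscript*

**Running head:** Exact Rosenthal estimates for U-statistics

**Abstract.** We find exact constants in Rosenthal's inequalities for U-statistics of any order $m$, with kernels that need not be products and with real exponents $t$. For decoupled statistics the constant is the $m$th power of the constant for sums. This is proved for odd kernels ($t>2$), nonnegative kernels ($t>1$) and canonical kernels ($2<t\le4$ or $t\ge5$). For ordinary statistics with canonical kernels ($2<t\le3$) or odd kernels ($2<t\le4$) we find the exact estimate when all $m+1$ terms of the inequality are bounded separately. It is linear, and its coefficients are the best moment constants of Gaussian chaoses. If $m=2$ or $t\ge3$, we identify them as moments of Hermite polynomials.

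**1. Introduction.** Moment inequalities for multilinear forms and U-statistics are a basic tool in limit theorems and in multiple stochastic integration (see de la Peña and Giné (1999) and Adamczak (2006)). Their model is the inequality of Rosenthal (1970) for sums of independent random variables (r.v.'s), whose exact form is now known. Let us recall it.

Consider independent r.v.'s $\xi_1,\dots,\xi_n$ which are all symmetric, all of mean zero, or all nonnegative. Put $q=2$ in the first two cases and $q=1$ in the third. For $t>q$ and $A,B>0$ set

$$\Phi(A,B)=\sup\Big\{E\Big|\sum_{i=1}^n\xi_i\Big|^t:\ n\ge1,\ \sum_i E|\xi_i|^t\le A,\ \sum_i E|\xi_i|^q\le B\Big\}.$$

Let $Z,Z_1,Z_2,\dots$ be independent standard normal r.v.'s and $\Pi_\lambda,\Pi'_\lambda$ independent Poisson r.v.'s with mean $\lambda$. In the three cases, respectively, let $S_\lambda$ denote $\Pi_{\lambda/2}-\Pi'_{\lambda/2}$, $\Pi_\lambda-\lambda$ and $\Pi_\lambda$.

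**Theorem 1.** If $q<t\le 2q$, then

$$\Phi(A,B)=A+E|Z|^tB^{t/2}\quad(q=2),\qquad \Phi(A,B)=A+B^t\quad(q=1).\tag{1}$$

If $t>2q$, then

$$\Phi(A,B)=c^tE|S_\lambda|^t,\qquad\text{where } c^t\lambda=A,\ c^q\lambda=B.\tag{2}$$

The symmetric case is due to Utev (1985), Figiel et al. (1997) and Ibragimov and Sharakhmetov (1997), and the nonnegative case to Ibragimov and Sharakhmetov (2001). The mean zero case was settled by Pinelis (2015) for $t\le3$ and $t\ge5$, by Ivanisvili for $3\le t\le4$, and by Chen et al. (2027) for $4<t<5$. Section 1 of the last paper gives the combined statement.

Analogues of Rosenthal's inequality for U-statistics were proved by Klass and Nowicki (1997), Ibragimov and Sharakhmetov (1999) and Giné, Latała and Zinn (2000). The last paper gives the order of growth of the constants as $t\to\infty$. Ibragimov, Sharakhmetov and Cecen (1999) pointed out that the exact constants were unknown. They found them, for each fixed $n$, for the form $\sum_{i<j}X_iX_j$ in identically distributed symmetric r.v.'s and for its decoupled version. Sums of multilinear forms were treated by de la Peña, Ibragimov and Sharakhmetov (2003). These exact results use the product form of the kernel, which allows each r.v. to be replaced by an extremal one whatever the values of the others. For a general kernel the best replacement depends on those values.

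The present paper treats general kernels of every order, with constants uniform in $n$. For decoupled statistics we show that the exact estimate is multiplicative. In the symmetric and nonnegative settings this gives the best constant for all exponents. For ordinary statistics we extend (1) and obtain an inequality all of whose coefficients are best possible at once. To compute the coefficients one must maximize the $t$th moment on the unit sphere of a Gaussian chaos. Janson (1997, Corollary 7.36 and Remark 7.37) did this for even $t$ and asked about other exponents; Galatan (2026) settled $1\le t<2$. We prove what is needed when $t\ge3$ and, by a different method, when the order is two and $2<t<3$.

We do not treat ordinary statistics beyond the ranges of Theorem 2, or decoupled canonical ones for $4<t<5$. For chaoses of order at least three and $2<t<3$, the Gaussian constants in Theorem 2 are not evaluated.

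**2. Main results.** Let $X_1,\dots,X_n$ be independent random elements, not necessarily identically distributed, and let $X_I=(X_i)_{i\in I}$. An *ordinary* U-statistic of order $m\ge1$ is

$$U=\sum_{I\subset\{1,\dots,n\},\,|I|=m}h_I(X_I).$$

All kernels have finite $t$th moments. A kernel is *canonical* if its integral in any one argument vanishes. It is *odd* if the range of each argument carries a measurable involution $x\mapsto-x$ preserving the distribution, and the kernel changes sign with each argument. Odd kernels are canonical. They include all multilinear forms in symmetric r.v.'s and all kernels randomized by products of independent signs. Set

$$A_k(U)=\sum_{|J|=k}E\Big(\sum_{I\supset J}E(h_I^2\mid X_J)\Big)^{t/2},\qquad k=0,\dots,m.$$

Thus $A_0(U)=(EU^2)^{t/2}$ for canonical kernels, and $A_m(U)=\sum_I E|h_I|^t$.

A *normalized form of degree $r$* is a polynomial $Q(y)=\sum_{|L|=r}c_L\prod_{l\in L}y_l$ with $\sum c_L^2=1$. Let $\gamma_r(t)$ be the supremum of $E|Q(Z_1,Z_2,\dots)|^t$ over all such forms. Then $\gamma_0(t)=1$ and $\gamma_1(t)=E|Z|^t$. By hypercontractivity, $\gamma_r(t)\le(t-1)^{rt/2}$ for $t\ge2$, and the same bound holds for forms in random signs (Bonami (1970)).

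**Theorem 2.** Let the kernels be canonical and $2<t\le3$, or odd and $2<t\le4$. Then

$$E|U|^t\le\sum_{k=0}^m\gamma_{m-k}(t)A_k(U).\tag{3}$$

For all $D_0,\dots,D_m>0$,

$$\sup\{E|U|^t:\ A_k(U)\le D_k,\ k=0,\dots,m\}=\sum_{k=0}^m\gamma_{m-k}(t)D_k,\tag{4}$$

where $n$, the distributions and the kernels vary. The supremum is the same for identically distributed $X_i$ and a single odd kernel invariant under permutations.

For every $t>3$, inequality (3) fails for canonical kernels of some order.

Let $H_r$ be the monic Hermite polynomial of degree $r$ for the law of $Z$.

**Theorem 3.** If $t\ge3$, or if $r\le2$ and $t>2$, then

$$\gamma_r(t)=(r!)^{-t/2}E|H_r(Z)|^t.\tag{5}$$

<u>Remark.</u> By (4), no coefficient in (3) can be lowered, however much the others are raised. For $m=2$ and identically distributed $X_i$, under the assumptions of Theorem 2, inequality (3) reads

$$E\Big|\sum_{i<j}h(X_i,X_j)\Big|^t\le \frac{E|Z^2-1|^t}{2^{t/2}}\Big(\binom n2Eh^2\Big)^{t/2}+E|Z|^t\,n(n-1)^{t/2}E\big(E(h^2\mid X_1)\big)^{t/2}+\binom n2E|h|^t .$$

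Now let $X_i^{(j)}$, $1\le i\le n$, $1\le j\le m$, be independent. A *decoupled* U-statistic is

$$V=\sum_{\mathbf i\in\{1,\dots,n\}^m}h_{\mathbf i}(X^{(1)}_{i_1},\dots,X^{(m)}_{i_m}).$$

Odd, canonical and nonnegative kernels correspond to symmetric, mean zero and nonnegative summands, and $q$ and $\Phi$ are understood accordingly. For $J\subset\{1,\dots,m\}$ set

$$A_J(V)=\sum_{(i_j)_{j\in J}}E\Big(\sum_{(i_j)_{j\notin J}}E\big(|h_{\mathbf i}|^q\mid X^{(j)}_{i_j},\,j\in J\big)\Big)^{t/q}.$$

**Theorem 4.** Assume one of the following:

(a) the kernels are odd and $t>2$;

(b) the kernels are nonnegative and $t>1$;

(c) the kernels are canonical, and $2<t\le4$ or $t\ge5$.

Then for all $A,B>0$

$$\sup\{E|V|^t:\ A_J(V)\le A^{|J|}B^{(m-|J|)t/q}\text{ for all }J\}=\Phi(A,B)^m.\tag{6}$$

Rosenthal's inequalities for U-statistics are

$$E|U|^t\le C_1(t,m)\max_kA_k(U),\tag{7}$$

$$E|V|^t\le C_2(t,m)\max_JA_J(V).\tag{8}$$

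The next two theorems give their best constants.

**Theorem 5.** For canonical kernels and $2<t\le3$, and for odd kernels and $2<t\le4$, the exact constant in (7) is $C_1^*(t,m)=\sum_{r=0}^m\gamma_r(t)$. If in addition $m\le2$ or $t\ge3$, then

$$C_1^*(t,m)=\sum_{r=0}^m(r!)^{-t/2}E|H_r(Z)|^t.$$

**Theorem 6.** The exact constant $C_2^*(t,m)$ in (8) is as follows.

| Kernels | Exponent | $C_2^*(t,m)$ |
|---|---|---|
| odd or canonical | $2<t\le4$ | $(1+E\lvert Z\rvert^t)^m$ |
| odd | $t>4$ | $(E\lvert\Pi_{1/2}-\Pi'_{1/2}\rvert^t)^m$ |
| canonical | $t\ge5$ | $(E\lvert\Pi_1-1\rvert^t)^m$ |
| nonnegative | $1<t\le2$ | $2^m$ |
| nonnegative | $t>2$ | $(E\Pi_1^t)^m$ |

**3. Preliminaries.** Put $\varphi(x)=|x|^t$. Below, $\varepsilon,\varepsilon_i$ are random signs, $\mathcal E,\mathcal E'$ are standard exponential r.v.'s, and the $\Gamma_j$ are distributed as $Z^2/2$, that is, gamma with shape $1/2$. Different auxiliary r.v.'s are independent.

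**Lemma 1.** Let $EX=0$, $EX^2=\sigma^2$ and $E|X|^t<\infty$. If $2<t\le3$, or if $3<t\le4$ and $X$ is symmetric, then

$$E|z+X|^t\le E|z+\sigma Z|^t+E|X|^t,\qquad z\in\mathbf R.$$

Proof. For $2<t\le3$ this is contained in Theorem 1.5 of Pinelis (2015), which rests on Tyurin (2012). For $3<t\le4$ we have

$$\tfrac12\big(|z+x|^{t-2}+|z-x|^{t-2}\big)\le(z^2+x^2)^{(t-2)/2}\le|z|^{t-2}+|x|^{t-2}.$$

Integrating twice in $x$ and using symmetry, we get $E\varphi(z+X)\le\varphi(z)+\sigma^2\varphi''(z)/2+E|X|^t$. Since $\varphi''$ is convex,

$$\frac d{ds}E\varphi(z+\sqrt sZ)=\tfrac12E\varphi''(z+\sqrt sZ)\ge\tfrac12\varphi''(z).$$

Integration over $0<s<\sigma^2$ completes the proof.

The next lemma uses a convexity property going back to Eaton (1970). For $t=4$ the problem was studied by Kirshner and Samorodnitsky (2020) and Aaronson (2018).

**Lemma 2.** Let $t\ge3$ and $1\le r\le n$. Among normalized forms of degree $r$ in $n$ variables, $E|Q(\varepsilon_1,\dots,\varepsilon_n)|^t$ is maximal for the form $Q_{n,r}$ all of whose coefficients equal $\binom nr^{-1/2}$.

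Proof. By continuity we may assume $t>3$. For $x\ne0$ the function $s\mapsto E\varphi(z+\sqrt s\,x\varepsilon)$ is strictly convex. Indeed, its derivative is $\frac14x^2\int_{-1}^1\varphi''(z+u\sqrt s\,x)\,du$, and $\varphi''$ is strictly convex.

Let $Q$ be a maximizer and $j\ge2$. Write

$$Q=Q_0+y_1y_jQ_1+\tfrac12(y_1+y_j)Q_++\tfrac12(y_1-y_j)Q_-,$$

where $Q_0,Q_1,Q_\pm$ do not involve $y_1,y_j$. Replace $Q_+,Q_-$ by $\sqrt u\,Q_+,\sqrt v\,Q_-$. The form stays normalized on the segment

$$uEQ_+^2+vEQ_-^2=EQ_+^2+EQ_-^2,\qquad u,v\ge0.$$

Conditioning on $\varepsilon_1\varepsilon_j$ shows that its $t$th absolute moment is

$$\tfrac12E\varphi(Q_0+Q_1+\varepsilon\sqrt u\,Q_+)+\tfrac12E\varphi(Q_0-Q_1+\varepsilon\sqrt v\,Q_-).$$

If both $Q_+$ and $Q_-$ were nonzero, a strictly convex function would be maximal at the interior point $(1,1)$. So one of them vanishes. After changing the sign of $y_j$ if necessary, $Q$ is invariant under the transposition $(1\,j)$. This sign change preserves maximality, and also invariance under $(1\,k)$ for $k\ne j$. Taking $j=2,\dots,n$ in turn gives a maximizer invariant under all permutations, which is $\pm Q_{n,r}$.

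Lemmas 3 and 4 concern r.v.'s of the form

$$F=\sigma Z+\sum_{j\ge1}a_j(\Gamma_j-\tfrac12),\qquad\sigma\ge0,\quad\sum a_j^2<\infty.\tag{9}$$

**Lemma 3.** If $0<\delta<1$, then $\Psi(y)=E|F+y|^\delta$ is quasi-convex: $\Psi(y)\le\max(\Psi(y_1),\Psi(y_2))$ for $y_1<y<y_2$.

Proof. Let $L$ have the Linnik characteristic function $f(s)=\eta/(\eta+|s|^{1+\delta})$, $\eta>0$. For $0<c<1$ the ratio $f(s)/f(cs)=c^{1+\delta}+(1-c^{1+\delta})f(s)$ is a characteristic function, so $L$ is self-decomposable. Normal and gamma laws are also self-decomposable, and this class is closed under affine maps, convolutions and weak limits. Every self-decomposable law is unimodal (Yamazato (1978)). Hence $F+L$ has a continuous unimodal density. By Fourier inversion, the function

$$y\mapsto\int_0^\infty\frac{1-E\cos s(F+y)}{\eta+s^{1+\delta}}\,ds$$

is a constant minus a positive multiple of this density at $-y$, so it is quasi-convex. As $\eta\downarrow0$ it increases to a positive multiple of $\Psi$.

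**Lemma 4.** Let $0<\delta<1$ and $F=\sigma Z+a(\Gamma_1-\frac12)-b(\Gamma_2-\frac12)$, where $a>b\ge0$. If $b=0$ or $\sigma=0$, then

$$E|F+a\mathcal E|^\delta>E|F-b\mathcal E|^\delta.$$

Proof. Put $g(x)=|x|^{\delta-1}\operatorname{sgn}x$ and $c=(a-b)/2$. Let $W=a(\Gamma_1+\mathcal E)-b(\Gamma_2+\mathcal E')$ have density $p$, and set $\Delta(x)=p(c+x)-p(c-x)$. Integration by parts against the density of $a\mathcal E-b\mathcal E'$ gives

$$E|F+a\mathcal E|^\delta-E|F-b\mathcal E|^\delta=(a+b)\,\delta\,Eg(\sigma Z+W-c).$$

Let $b=0$. By scaling take $a=1$, so that $p(x)$ is proportional to $\sqrt xe^{-x}$ for $x>0$. Since $\frac12\ln\frac{1+2x}{1-2x}>2x$ on $(0,\frac12)$, we have $\Delta(x)>0$ for all $x>0$. The function $x\mapsto Eg(\sigma Z+x)$ is odd, and positive for $x>0$. The assertion follows.

Let $b>0$ and $\sigma=0$. By scaling take $ab=1$, and put $R=(a+b)/2=\sqrt{1+c^2}$. We must prove that

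$$\int_0^\infty x^{\delta-1}\Delta(x)\,dx>0.\tag{10}$$

We first show that $\Delta$ changes sign at most once. The density $p(x)$ is proportional to $e^{cx}k(Rx)$, where $k(x)=|x|K_1(|x|)$ and $K_\nu$ is the modified Bessel function. The function $k$ is a multiple of the density of the difference of two independent gamma r.v.'s with shape $3/2$, so it is log-concave. Thus $\kappa=-k'/k$ is odd and nondecreasing. On $(0,\infty)$,

$$0<\kappa=K_0/K_1<1,\qquad \kappa(0+)=0,\qquad x\kappa'=x\kappa^2+\kappa-x.$$

Differentiating the last equation twice, we find that $w=x\kappa''$ satisfies

$$w'=2\kappa w+4\kappa\kappa'+2x\kappa'^2\ge2\kappa w.$$

If $w(x_1)>0$ for some $x_1>0$, then $\kappa''(x)\ge w(x_1)/x$ for all $x\ge x_1$, and $\kappa$ would be unbounded. So $\kappa$ is concave on $[0,\infty)$. Consequently

$$\frac d{dx}\ln\frac{p(c+x)}{p(c-x)}=2c-R\kappa(R(c+x))-R\kappa(R(c-x))$$

is nondecreasing in $x>0$. It tends to $2c>0$. Hence there is $x_0\ge0$ with $\Delta\le0$ on $(0,x_0)$ and $\Delta>0$ on $(x_0,\infty)$. Since $\Delta(x)=O(x)$ at zero, the left side of (10) exceeds $x_0^\delta\int_0^\infty\Delta(x)\,dx/x$. It remains to show that this last integral is positive.

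The characteristic function of $W-c$ is $e^{-ics}\rho(s)^{-3}$, where

$$\rho(s)=\sqrt{1-ias}\,\sqrt{1+ibs},\qquad\rho(s)^2=R^2+(s-ic)^2.$$

Letting $\eta\downarrow0$ in $\int_0^\infty e^{-\eta s}\sin sx\,ds=x/(x^2+\eta^2)$, we obtain

$$\int_0^\infty\frac{\Delta(x)}x\,dx=\operatorname{Im}T,\qquad T=\int_0^\infty e^{-ics}\rho(s)^{-3}\,ds.$$

The function $\rho$ is analytic for $\operatorname{Re}s>0$ and continuous up to the imaginary axis, and $\rho''=R^2\rho^{-3}$. Turn the path to the ray $\arg s=-\pi/4$, on which $e^{-ics}$ decays exponentially, and integrate by parts twice. The boundary term vanishes because $\rho'(0)+ic\rho(0)=0$. Therefore $R^2T=-c^2\int e^{-ics}\rho(s)\,ds$ along this ray. Now turn the ray to $s=-iy$, $y>0$. There $\rho$ is positive for $y<1/a$ and purely imaginary for $y>1/a$. Thus

$$\operatorname{Im}T=\frac{c^2}{R^2}\int_0^{1/a}e^{-cy}\sqrt{(1-ay)(1+by)}\,dy>0,$$

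which proves (10).

The remaining lemmas serve for decoupled statistics. Write $X\succeq Y$ if $P(X>x)\ge P(Y>x)$ for all $x$. Let $\theta_1,\theta_2$ have densities $6u(1-u)$ and $2(1-u)$ on $[0,1]$.

**Lemma 5.** For every $\lambda>0$ the r.v. $W=\Pi_\lambda-\lambda+\theta_1+\theta_2$ satisfies $W\succeq-W$.

Proof. The r.v.'s $\theta_1$ and $1-\theta_1$ have the same law. Also $\theta_2\succeq\frac12-\theta_2$, since $(1-x)^2+(\frac12+x)^2>1$. Put $N=\lfloor2\lambda-\frac12\rfloor$, so that $N+\frac32>2\lambda$. The order $\succeq$ is preserved under independent sums, so it suffices to prove that

$$\Pi_\lambda\succeq N-\Pi_\lambda.$$

This is trivial for $N\le0$. For $N\ge1$ we may decrease $\lambda$ to $N/2+1/4$.

Let $\pi_j(\lambda)=P(\Pi_\lambda=j)$. We need $\sum_{j\ge k}(\pi_j-\pi_{N-j})\ge0$ for $k>N/2$; the other $k$ follow by taking complements. The sequence $\ln(\pi_j/\pi_{N-j})$, $0\le j\le N$, is antisymmetric about $N/2$. Its increments $\ln[\lambda^2/((j+1)(N-j))]$ increase for $j\ge(N-1)/2$. So for $j>N/2$ the differences $\pi_j-\pi_{N-j}$ can change sign only from minus to plus. It therefore suffices to show that

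$$P(\Pi_\lambda<N/2)+\tfrac12P(\Pi_\lambda=N/2)\le\tfrac12.\tag{11}$$

We use Ramanujan's inequality, proved by Szegő (1928): for integers $j\ge1$,

$$P(\Pi_j\le j-1)<\tfrac12-\tfrac13w,\qquad w=\pi_j(j)=\pi_{j-1}(j).$$

If $N=2j$, the left side of (11) is less than $\frac12+\frac16w$ at $\lambda=j$. On $[j,j+\frac14]$ it decreases at the rate $(\pi_{j-1}+\pi_j)/2\ge we^{-1/4}$, and $e^{-1/4}/4>1/6$.

If $N=2j-1$, it is less than $\frac12-\frac13w$ at $\lambda=j$. On $[j-\frac14,j]$ it decreases at the rate $\pi_{j-1}\le we^{1/4}$, and $e^{1/4}/4<1/3$.

In both cases (11) holds at $\lambda=N/2+1/4$.

**Lemma 6.** In cases (a)–(c) of Theorem 4, for all $A,B>0$ there are $\alpha,\beta\ge0$ such that $\alpha A+\beta B^{t/q}=\Phi(A,B)$ and

$$E\Big|\sum_i\xi_i\Big|^t\le\alpha\sum_iE|\xi_i|^t+\beta\Big(\sum_iE|\xi_i|^q\Big)^{t/q}\tag{12}$$

for all independent $\xi_i$ of the corresponding class. If $q=2$, then (12) also holds for independent symmetric, respectively mean zero, vectors in a Euclidean space.

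Proof. For $t\le2q$ the scalar assertion is (1). Let $t>2q$, and put $M(\lambda)=E|S_\lambda|^t$. By (2), $\Phi(A,B)=B^{t/q}f(A/B^{t/q})$, where

$$f(\lambda^{1-t/q})=\frac{M(\lambda)}{\lambda^{t/q}},\qquad f'(\lambda^{1-t/q})=\frac{G(\lambda)}{t-q},\qquad G(\lambda)=\frac{tM(\lambda)}\lambda-qM'(\lambda).$$

We show that $G$ is nondecreasing. Then $f$ is positive and concave on $(0,\infty)$. Its tangent $\alpha x+\beta$ at $x=A/B^{t/q}$ therefore majorizes it and has nonnegative coefficients, which gives (12).

In case (b), $M/\lambda=E(S_\lambda+1)^{t-1}$ and $M'=E[\varphi(S_\lambda+1)-\varphi(S_\lambda)]$. Hence $G(\lambda)=\int_0^1uE\varphi''(S_\lambda+u)\,du$, which is nondecreasing.

In cases (a) and (c), the identity $E\Pi_\lambda\psi(\Pi_\lambda)=\lambda E\psi(\Pi_\lambda+1)$ and differentiation of the Poisson probabilities give

$$tM/\lambda=E[\varphi'(S_\lambda+1)-\varphi'(S_\lambda)],\qquad M'=E[\varphi(S_\lambda+1)-\varphi(S_\lambda)-\varphi'(S_\lambda)].$$

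In case (a) we have also used the symmetry of $S_\lambda$. Integrating by parts,

$$G(\lambda)=\int_0^1u(1-u)E\varphi'''(S_\lambda+u)\,du.$$

In case (a), $E\varphi'''(S_\lambda+u)=\frac12E\int_{-u}^u\varphi^{(4)}(S_\lambda+v)\,dv$. As $t>4$, the inner integral is a nondecreasing function of $|S_\lambda|$. The law of $S_\lambda$ is symmetric and log-concave on the integers, so adding an independent integer-valued r.v. cannot increase $P(|S_\lambda|\le k)$. Thus $|S_\lambda|$ increases stochastically with $\lambda$, and $G$ is nondecreasing.

In case (c), one more differentiation gives $G'(\lambda)=\frac1{12}E\varphi^{(5)}(S_\lambda+\theta_1+\theta_2)$. For $t\ge5$ the function $\varphi^{(5)}$ is odd and nondecreasing, so $G'\ge0$ by Lemma 5.

For vectors we use the classical Gaussian averaging. Let $\zeta$ be a standard normal vector. Apply (12) to $\langle\zeta,\xi_i\rangle$ for fixed $\zeta$, and then average over $\zeta$. We have $E|\langle\zeta,x\rangle|^t=E|Z|^t|x|^t$, and by Minkowski's inequality in $L_{t/2}$,

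$$E_\zeta\Big(\sum_iE_\xi\langle\zeta,\xi_i\rangle^2\Big)^{t/2}\le E|Z|^t\Big(\sum_iE|\xi_i|^2\Big)^{t/2}.$$

Division by $E|Z|^t$ completes the proof.

**4. Proofs of the theorems.** In proving the upper bounds we may assume that all random elements take finitely many values. Indeed, take conditional expectations of the kernels with respect to products of increasing finite $\sigma$-fields, invariant under the involutions in the odd case. This preserves each class of kernels and approximates them in $L_t$, and all the quantities involved are continuous in $L_t$.

**Proof of Theorem 2.** We replace the variables one at a time by normal vectors. Such encodings are used, without exact constants, in global hypercontractivity (Keevash et al. (2024), Keller et al. (2023)).

Choose an orthonormal basis of the mean zero functions of $X_i$, or of the odd functions in the odd case. Let $\chi_i$ be the random vector formed by this basis. Then $h_I(X_I)=P_I(\chi_I)$, where $P_I$ is linear in each vector argument. Let $\zeta_i$ be independent standard normal vectors of the same dimensions.

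Consider a sum of some of the $P_I$, and fix all arguments except the $i$th. The sum equals $z+\langle w,\chi_i\rangle$, where the second term collects the $P_I$ with $i\in I$. This term has mean zero and variance $|w|^2$, and it is symmetric in the odd case. By Lemma 1,

$$E|z+\langle w,\chi_i\rangle|^t\le E|z+\langle w,\zeta_i\rangle|^t+E|\langle w,\chi_i\rangle|^t.$$

Apply this for $i=1,\dots,n$ in turn to every term obtained so far. Recording in $J$ the indices at which the second term is chosen, we get

$$E|U|^t\le\sum_{|J|\le m}E\Big|\sum_{I\supset J}P_I(\chi_J,\zeta_{I\setminus J})\Big|^t.$$

Given $X_J$, the inner sum is a multilinear form of degree $m-|J|$ in independent standard normal r.v.'s. Its second moment is $\sum_{I\supset J}E(h_I^2\mid X_J)$. The definition of $\gamma_r(t)$ now gives (3).

Let us prove that the bound in (4) is approached. Take any normalized forms $Q_k$ of degrees $m-k$, $k=0,\dots,m$, in disjoint sets of variables. Take further disjoint index sets $R_k$ with $|R_k|=k$, and put $R=\bigcup_kR_k$. Define

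$$P(y)=\sum_{k=0}^mD_k^{1/t}Q_k(y)\prod_{l\in R_k}y_l=\sum_{|L|=m}c_L\prod_{l\in L}y_l.$$

For $\eta>0$ set

$$(\lambda_l,v_l)=(\eta,\eta^{-1/t})\ \text{ for } l\in R,\qquad(\lambda_l,v_l)=(\eta^{-1},\eta^{1/2})\ \text{ for } l\notin R.$$

Let $e_l$ be the coordinate vectors. For large $n$, let the $X_i$ be independent, equal to each of the vectors $\pm v_le_l$ with probability $\lambda_l/(2n)$, and zero otherwise. Each $X_i$ has at most one nonzero coordinate. Hence $U=P(X_1+\dots+X_n)$ is an ordinary U-statistic with the kernel $P(x_1+\dots+x_m)$, which is odd and invariant under permutations. Using $\binom nkk!\le n^k$ and $\binom{n-k}{m-k}(m-k)!\le n^{m-k}$, we find

$$A_k(U)\le\sum_{|K|=k}\ \prod_{l\in K}\lambda_lv_l^t\,\Big(\sum_{L\supset K}c_L^2\prod_{l\in L\setminus K}\lambda_lv_l^2\Big)^{t/2}.\tag{13}$$

As $\eta\to0$, the pair $(\lambda_lv_l^t,\lambda_lv_l^2)$ tends to $(1,0)$ for $l\in R$ and to $(0,1)$ for $l\notin R$. Only the terms with $K=L\cap R=R_k$ survive, so the right side of (13) tends to $D_k$.

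For fixed $\eta$ and $n\to\infty$, the sum $X_1+\dots+X_n$ converges in law to a vector $Y$ with independent coordinates distributed as $v_l(\Pi_{\lambda_l/2}-\Pi'_{\lambda_l/2})$. Consider the disjoint events

$$\Omega_k=\big\{\{l\in R:Y_l\ne0\}=R_k\big\},\qquad k=0,\dots,m.$$

On $\Omega_k$ only the summands of $P$ numbered $0$ and $k$ can be nonzero. For $k\ge1$ the former has mean zero and is independent of the latter and of $\Omega_k$, so Jensen's inequality allows us to drop it. For $l\in R$, both $E|Y_l|^t$ and $P(Y_l=0)$ are at least $e^{-\eta}$. By Fatou's lemma,

$$\liminf_{n\to\infty}E|U|^t\ge E|P(Y)|^t\ge e^{-\eta|R|}\sum_{k=0}^mD_kE|Q_k(Y)|^t.$$

As $\eta\to0$, the $Y_l$ with $l\notin R$ converge in law to $Z_l$. So the lower limit of the right side is at least $\sum_kD_kE|Q_k(Z_1,Z_2,\dots)|^t$. By (13), multiplying $U$ by a factor tending to one enforces the constraints. Since the $Q_k$ were arbitrary, (4) follows.

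Finally, let $t>3$ and suppose that (3) holds for canonical kernels of all orders. Let $X_i$ be independent copies of a bounded mean zero r.v. $X$, with $EX^2=\sigma^2$ and $E|X|^t=b$. Put $U_m=\sum_{|I|=m}\prod_{i\in I}X_i$. By (3) and the bound $\gamma_r(t)\le(t-1)^{rt/2}$,

$$E|U_m|^t\le\sum_{k=0}^m\binom nkb^k\Big[\binom{n-k}{m-k}\big((t-1)\sigma^2\big)^{m-k}\Big]^{t/2}\le\big[b+(1+(t-1)\sigma^2)^{t/2}\big]^n.$$

Apply Minkowski's inequality to $\prod_i(1+X_i)=\sum_{m=0}^nU_m$, take $n$th roots and let $n\to\infty$. This gives

$$E|1+X|^t\le b+(1+(t-1)\sigma^2)^{t/2}.$$

Take $X=\eta Y$ with $Y$ bounded, $EY=0$ and $EY^3>0$. The left side minus the right side is $\binom t3\eta^3EY^3+o(\eta^3)$, which is positive for small $\eta>0$. This is a contradiction.

**Proof of Theorem 3.** Evaluated at random signs or at standard normal r.v.'s, $Q_{n,r}$ converges in law to $H_r(Z)/\sqrt{r!}$ as $n\to\infty$ (Rubin and Vitale (1980)). All moments converge by hypercontractivity. Hence $\gamma_r(t)$ is at least the right side of (5).

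Let $t\ge3$. In a normalized form replace each $Z_l$ by a normalized sum of $N$ independent signs. The result is a normalized form of the same degree in signs. Apply Lemma 2 and let $N\to\infty$ to obtain (5).

It remains to treat $r=2$ and $\delta=t-2\in(0,1)$. By diagonalization, a normalized quadratic form in the $Z_l$ has the law (9) with $EF^2=\sigma^2+\sum a_j^2/2=1$. We maximize $E|F|^t$ over all r.v.'s (9) of variance one.

The maximum is attained. To see this, order the coefficients by modulus, so that $a_j^2\le2/j$, and choose a maximizing sequence along which each $a_j$ converges. Uniformly along the sequence, the sum over $j>N$ is close in law to a normal r.v. of the same variance when $N$ is large. So the limit law has the form (9) with variance one, any lost variance passing into $\sigma^2$. The $t$th moments converge because $EF^4\le15$.

We now study the critical points, using gamma identities as in Székely and Bakirov (2003) and Brazitikos et al. (2026). Put

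$$s_0=\sigma^2,\quad a_0=0,\quad s_j=a_j^2/2\ \ (j\ge1),\qquad\omega(a)=E|F+a\mathcal E|^\delta.$$

We have $E\Gamma_j\psi(\Gamma_j)=\frac12E\psi(\Gamma_j+\mathcal E)$ and $E\psi(a\mathcal E)-\psi(0)=aE\psi'(a\mathcal E)$. Together with Gaussian integration by parts, these give, for fixed signs of the $a_j$,

$$\frac{\partial}{\partial s_j}E|F|^t=\frac{t(t-1)}2\,\omega(a_j),\qquad j\ge0.\tag{14}$$

Let $F$ be a maximizer, and let $\Psi$ be as in Lemma 3. Variance can be moved from any nonzero component to any other component. Hence $\omega(a_j)$ has a common value $\omega_*$ for all $j$ with $s_j>0$, and $\Psi(0)=\omega(0)\le\omega_*$.

The function $\Psi$ is continuous and tends to infinity. By Lemma 3 there is $y_0\ge0$ such that $\Psi\le\omega_*$ on $[0,y_0]$ and $\Psi>\omega_*$ on $(y_0,\infty)$. For $a>0$,

$$ae^{y_0/a}(\omega(a)-\omega_*)=\int_0^\infty(\Psi(y)-\omega_*)e^{(y_0-y)/a}\,dy,$$

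and the right side has a positive derivative in $a$. So the equation $\omega(a)=\omega_*$ has at most one positive root, and $\omega'>0$ at that root. In particular, all positive $a_j$ are equal.

Suppose there are two of them, say $a_1=a_2>0$. Move variance $u$ from the second to the first, and let $\omega_u$ correspond to the perturbed r.v. The derivative $\omega_u'(a)$ is jointly continuous in $u$ and $a>0$, so $\omega_u(a_1(u))>\omega_u(a_2(u))$ for small $u>0$. By (14) the moment increases, a contradiction. The same argument applies to negative coefficients. Changing the sign of $F$ if necessary, we conclude that

$$F=\sigma Z+a(\Gamma_1-\tfrac12)-b(\Gamma_2-\tfrac12),\qquad a\ge b\ge0.$$

Here $a>0$, since $E|Z|^t<(E|Z|^t)^2=E|Z_1Z_2|^t$.

Suppose that $\sigma>0$, so that $\Psi(0)=\omega_*=\omega(a)$. If $b=0$, this contradicts Lemma 4. If $b>0$, then also $\omega(-b)=\omega_*$. As $\Psi$ tends to infinity, it must then take values below $\Psi(0)$ on both half-lines, which contradicts Lemma 3. Hence $\sigma=0$ and $a^2+b^2=2$.

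By (14) and Lemma 4, the moment strictly increases along this arc as $a$ goes from $1$ to $\sqrt2$. So $b=0$, and $F$ has the law of $(Z^2-1)/\sqrt2$. This proves (5).

**Proof of Theorem 4.** Take $\alpha,\beta$ from Lemma 6. We iterate over the samples, as Giné, Latała and Zinn (2000) do, but with the linear inequality (12). We claim that

$$E|V|^t\le\sum_J\alpha^{|J|}\beta^{m-|J|}A_J(V).\tag{15}$$

For $q=2$ we prove this for kernels with values in any Euclidean space $H$.

For $m=1$ the claim is Lemma 6. For $m>1$ write $V=\sum_iV_i(X_i^{(m)})$, where each $V_i(x)$ is a decoupled statistic of order $m-1$ with kernels of the same class. Let $E_m$ denote expectation over the $m$th sample. Conditioning on the other samples and applying (12), we get

$$E|V|^t\le\alpha\sum_iE|V_i(X_i^{(m)})|^t+\beta E\Big(\sum_iE_m|V_i(X_i^{(m)})|^q\Big)^{t/q}.$$

In the first sum fix $X_i^{(m)}$ and apply the induction hypothesis. This yields the terms of (15) with $m\in J$.

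The last expectation equals $E|\widetilde V|^t$, where $\widetilde V$ is again a decoupled statistic of order $m-1$ of the same class. For $q=1$ it is $\sum_iE_mV_i$. For $q=2$ it is the vector $(V_i(\cdot))_{i\le n}$ in the Euclidean space $\bigoplus_iL_2(\mu_i;H)$, where $\mu_i$ is the law of $X_i^{(m)}$. In both cases its kernels satisfy

$$|\widetilde h_{i_1\dots i_{m-1}}|^q=\sum_iE_m|h_{i_1\dots i_{m-1}i}|^q.$$

So $A_J(\widetilde V)=A_J(V)$ for $m\notin J$, and the induction hypothesis yields the remaining terms of (15).

Under the constraints in (6), the right side of (15) is at most $(\alpha A+\beta B^{t/q})^m=\Phi(A,B)^m$.

Conversely, take any family $(\xi_i)$ admissible for $\Phi(A,B)$, and let $V=\prod_{j=1}^m\sum_i\xi_i^{(j)}$, where the $(\xi_i^{(j)})$ are independent copies of it. This statistic satisfies the constraints, and $E|V|^t=(E|\sum_i\xi_i|^t)^m$. Relation (6) follows.

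**Proofs of Theorems 5 and 6.** By homogeneity, the best constant in (7) or (8) is the supremum of the $t$th absolute moment when all the terms in the maximum are at most one. Theorem 5 follows from (4) with $D_0=\dots=D_m=1$ and from (5). Theorem 6 follows from (6) and Theorem 1 with $A=B=1$.
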